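\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Er}{\mathbb{E}_{\beta\sim\hat\rho_\lambda}}
\newcommand{\BS}{\mathcal{B}_{SS}(p_0)}
\allowdisplaybreaks

\title{A short proof, and a correction, of the sharp Kullback--Leibler oracle
inequality for exponential weights in generalized linear models}
\author{Claude}
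\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential weighting with a heavy-tailed prior is a standard way of competing
with the best sparse combination of predictors. For generalized linear models,
\citet{mai} states that it satisfies a Kullback--Leibler oracle inequality with
leading constant one, assuming only an upper bound $U$ on the variance
function. We show that this statement is false, and that it remains false at
the prescribed temperature when a lower bound $L>0$ is added. We then prove the
inequality, in expectation and with high probability, for the same prior and at
the same rate, when the likelihood is raised to the power $L/U$. For Gaussian
responses this is the original procedure. The proof is elementary and rests on
H\"older's inequality and the self-decomposability of the Student distribution.
\end{abstract}

\section{Introduction}

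In aggregation one looks for an estimator that does nearly as well as the best
element of a reference class, without supposing that the class contains the
truth. For Gaussian regression, exponentially weighted aggregation (EWA) meets
this goal in expectation with leading constant one \citep{lb,dt08,dt12b}. Bounds
in probability are more delicate. EWA over a finite dictionary can be suboptimal
in deviation \citep{drz}, and sharp sparse bounds were obtained by \citet{al}
under additional assumptions and by \citet{drxz} through $Q$-aggregation.

In a generalized linear model (GLM) with true natural parameter
$\theta^0\in\R^n$ and design matrix $X\in\R^{n\times p}$, the natural loss is
the Kullback--Leibler (KL) divergence $\cK(\theta^0\|\theta_\beta)$, where
$\theta_\beta=X\beta$. \citet{rig} treated linear, convex and model selection
aggregation. For the class $\BS$ of $p_0$-sparse vectors, \citet{ag} proved an
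oracle inequality with leading constant $4/3$. The main result of
\citet[Theorems 1 and 3]{mai} is that the EWA $\hat\rho_\lambda$ with a Student
prior and $\lambda=n$ satisfies
\begin{equation}\label{eq:claim}
\mE\,\Er\cK(\theta^0\|\theta_\beta)-\min_{\beta\in\BS}\cK(\theta^0\|\theta_\beta)
\le \mathfrak C\,p_0\log\Big(\frac{np\|X\|}{p_0}\Big),
\end{equation}
together with a version in high probability. The only condition imposed there on
the cumulant function $b$ is $b''\le U$.

In that generality the result cannot be proved, because it is false.
\begin{itemize}
\item In logistic regression with one predictor, every procedure that outputs a
distribution on $\beta$ can have excess risk of order $n$, whereas
\eqref{eq:claim} promises $\log n$ (Proposition~\ref{prop:curv}).
\item If a bound $b''\ge L>0$ is added and $\mathfrak C$ may depend on $L$, then
\eqref{eq:claim} still fails for $\lambda=n$ (Proposition~\ref{prop:temp}).
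\end{itemize}
We therefore prove a corrected statement. Under the assumptions of \citet{ag},
both bounds hold with $\lambda=nL/U$, for the same prior and the same prior
scale (Theorems~\ref{thm:exp} and~\ref{thm:prob}). In the Gaussian case $L=U$,
so neither correction changes anything.

\citet{mai} describes his method as a PAC-Bayesian bound, based on the
Donsker--Varadhan formula and a concentration inequality of
\citet{rig}.\footnote{The proof section is empty in our copy of that paper. We
rely on its own account of the method and do not locate the faulty step. The
counterexamples concern the statements.} Our argument needs no variational
formula, no relative entropy with respect to the prior and no Stein identity,
and it quotes no lemma from the aggregation literature. The Student prior is
unchanged when it is shrunk by the factor $9/10$ and then perturbed by a small
symmetric noise. Hence the normalizing constant of the EWA cannot grow much when
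every $\beta$ is moved a tenth of the way to the oracle. By strong convexity
this move gains a quadratic term, which absorbs the noise in the data. One use
of H\"older's inequality then bounds an exponential moment of the excess risk,
and both theorems follow at once.

Several ingredients are borrowed. The prior, and the idea of translating it to
the oracle, are due to \citet{dt12a,dt12b}. Gaining a quadratic term along a
segment is the mechanism of the star algorithm of \citet{aud}, of
$Q$-aggregation, and of offset complexities \citep{lrs,krv}. Bounding the
numerator and the denominator of a tempered posterior separately is customary in
Bayesian theory, see \citet{bpy}. Self-decomposability of Student laws is
classical \citep{gro,hal}, and we verify the case we need directly. We have not
seen it used to prove oracle inequalities.

Section~\ref{sc:setup} describes the model and the procedure.
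Section~\ref{sc:main} states the bounds and the counterexamples, and
Section~\ref{sc:proof} proves them.

\section{Setup and notation}\label{sc:setup}

\subsection{Setup}
The matrix $X\ne0$ is deterministic, with rows $x_1^\top,\dots,x_n^\top$. The
responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density
$f_{\theta_i^0}$, where
\[
f_\theta(y)=\exp\Big\{\frac{y\theta-b(\theta)}{a}+c(y,a)\Big\}
\]
and $a>0$ is known. Thus $\mE Y_i=b'(\theta^0_i)$. The vector $\theta^0$ need
not be of the form $X\beta$. We write $\|\cdot\|$ for the Euclidean norm of a
vector and the operator norm of a matrix. All results remain true, with the same
proofs, if $\|X\|$ is read as the Frobenius norm.

\subsection{Kullback--Leibler excess risk}
The divergence between the joint laws with parameters $\theta^0$ and $\theta$ is
\[
\cK(\theta^0\|\theta)=\frac1a\sum_{i=1}^n
\big[b(\theta_i)-b(\theta_i^0)-b'(\theta_i^0)(\theta_i-\theta_i^0)\big].
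\]
Fix $1\le p_0\le p$ and let $\beta^*$ minimize $\cK(\theta^0\|\theta_\beta)$
over $\BS=\{\beta\in\R^p:\|\beta\|_0\le p_0\}$. The excess risk of
$\beta\in\R^p$ is
\[
\cE(\beta)=\cK(\theta^0\|\theta_\beta)-\cK(\theta^0\|\theta_{\beta^*}).
\]
It can be negative when $\beta$ is not sparse.

\subsection{A sparse EWA approach}
Let $T\in\R^p$ have independent coordinates with density proportional to
$(1+t^2)^{-2}$. Each coordinate satisfies
\begin{equation}\label{eq:student}
\phi(t):=\mE e^{\mathrm itT_j}=(1+|t|)e^{-|t|},\qquad \mE T_j^2=1,\qquad
\mP(|T_j|>x)\le x^{-3}\quad(x>0).
\end{equation}
Throughout, $\zeta=1/(np\|X\|)$. Let $\pi_0$ denote the law of $\zeta T$, and
also its density. The prior $\pi$ is $\pi_0$ conditioned on the ball
$\B=\{\beta:\|\beta\|\le B_1\}$. For $\lambda>0$ the EWA is
\[
\hat\rho_\lambda(\ud\beta)\propto e^{-\lambda r(\beta)}\pi(\ud\beta),\qquad
r(\beta)=\frac1{na}\sum_{i=1}^n\big[b(x_i^\top\beta)-Y_i\,x_i^\top\beta\big].
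\]
This is the procedure of \citet{mai}, up to two evident misprints there. The
function $r$ is printed with the opposite sign, which would favour poor fits,
and $p$ is written $d$ in the condition on $\|\beta^*\|$.

\section{Main results}\label{sc:main}

\subsection{Assumptions}
\begin{assume}\label{as:U}
The function $b$ is finite on $\R$, and $b''(t)\le U$ for all $t\in\R$.
\end{assume}
\begin{assume}\label{as:L}
There is $L>0$ such that $b''(x_i^\top\beta)\ge L$ for all $i$ and all
$\beta\in\B$.
\end{assume}
These are the two parts of Assumption (A) of \citet{ag}, except that we need no
lower bound at $\theta^0$. Gaussian responses have $L=U=1$. Logistic regression
has $U=1/4$ and $L=b''(B_1\max_i\|x_i\|)$. \citet{mai} assumes $b''\le U$ on a
parameter interval $\Theta$. Assumption~\ref{as:U} is the case $\Theta=\R$, and
Remark~\ref{rm:theta} deals with compact intervals.

The complexity term in our bounds is
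\[
\Psi=p_0\log\Big(e+\|\beta^*\|_1\frac{np\|X\|}{p_0}\Big).
\]
To put it in the form \eqref{eq:claim}, whose right-hand side is negative for
very small $\|X\|$, we use the normalization
\begin{equation}\label{eq:norm}
np\|X\|/p_0\ge\max(2,\sqrt{p_0}).
\end{equation}
It holds for every $p_0$ if $n\ge2$ and the columns of $X$ have norm at least
one, since then $\|X\|\ge1$ and $n\|X\|^2\ge p$.

\subsection{Bounds in expectation}
\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:U} and~\ref{as:L} hold, let $0<\lambda\le nL/U$, and
suppose that $\|\beta^*\|\le B_1-2p\zeta$. Then
\[
\mE\,\Er\cK(\theta^0\|\theta_\beta)-\min_{\beta\in\BS}\cK(\theta^0\|\theta_\beta)
\le\frac{11n}{2\lambda}\,(5\Psi+C),
\]
where $C$ depends only on $U/a$. In particular, if $\lambda=nL/U$ and
\eqref{eq:norm} holds, then \eqref{eq:claim} holds with $\mathfrak C$ depending
only on $U,L,a,B_1$.
\end{theorem}

\subsection{Bounds in high probability}
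\begin{theorem}\label{thm:prob}
Under the hypotheses of Theorem~\ref{thm:exp}, for each $\varepsilon\in(0,1)$,
with probability at least $1-\varepsilon$,
\[
\Er\cK(\theta^0\|\theta_\beta)-\min_{\beta\in\BS}\cK(\theta^0\|\theta_\beta)
\le\frac{11n}{2\lambda}\Big(5\Psi+C+\log\frac1\varepsilon\Big).
\]
If $\lambda=nL/U$ and \eqref{eq:norm} holds, the right-hand side is at most
$\mathfrak C\,[\,p_0\log(np\|X\|/p_0)+\log(1/\varepsilon)\,]$.
\end{theorem}

Since $\cE$ is convex, Jensen's inequality transfers both bounds to the mean
$\hat\beta_M=\Er\beta$.

\begin{cor}
Theorems~\ref{thm:exp} and~\ref{thm:prob} hold with
$\cK(\theta^0\|\theta_{\hat\beta_M})$ in place of
$\Er\cK(\theta^0\|\theta_\beta)$.
\end{cor}

\begin{rmk}\label{rm:theta}
Families with unbounded $b''$, such as the Poisson family, are covered for
smaller $\lambda$. Suppose that an interval $\Theta$ of finite length $|\Theta|$
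contains all $\theta_i^0$ and all $x_i^\top\beta$ with $\beta\in\B$. Replace
Assumption~\ref{as:U} by $b''\le U$ on the $\delta$-neighbourhood of $\Theta$.
Then the displayed bounds of both theorems hold for
$\lambda/n\le\min\{L/(5U),\,\delta/(2|\Theta|)\}$.
\end{rmk}

\begin{rmk}\label{rm:alone}
Under Assumption~\ref{as:U} alone and with $\lambda=n$, the displayed bounds of
both theorems hold once $2UB_1^2\|X\|^2/a$ is added to $C$. So the original
statement is correct for designs that satisfy \eqref{eq:norm} and have bounded
norm $\|X\|$.
\end{rmk}

\subsection{Examples}
For Gaussian responses with variance $\sigma^2$ we have $a=\sigma^2$, $L=U=1$
and $\cK(\theta^0\|\theta)=\|\theta^0-\theta\|^2/(2\sigma^2)$. Under
\eqref{eq:norm}, the next result is Corollary~5 of \citet{mai}, at its original
temperature.

\begin{cor}
In the Gaussian model, let $\lambda=n$ and $\|\beta^*\|\le B_1-2p\zeta$. With
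probability at least $1-\varepsilon$,
\[
\Er\|\theta^0-\theta_\beta\|^2-\min_{\beta\in\BS}\|\theta^0-\theta_\beta\|^2
\le11\sigma^2\big(5\Psi+C+\log(1/\varepsilon)\big).
\]
\end{cor}

The remaining two examples show that both corrections are needed. Each satisfies
\eqref{eq:norm} and $\|\beta^*\|\le B_1-2p\zeta$. Each also has $\cE\ge0$, so it
refutes the bound in expectation as well as the bound in probability.

\begin{prop}[Assumption~\ref{as:L} cannot be dropped]\label{prop:curv}
Consider logistic regression with $Y_i\in\{-1,1\}$, so that $b=\log\cosh$ and
$a=U=1$. Let $p=p_0=1$, $B_1=4$ and $n\ge2$. There are a design with
$1\le\|X\|\le n$ and two values of $\theta^0$ with the following property. For
any data-dependent distribution $\hat\rho$ on $\R$, under at least one of the
two values,
\[
\mP\Big(\mE_{\beta\sim\hat\rho}\,\cE(\beta)\ge\frac n{64}-1\Big)\ge\frac14 .
\]
\end{prop}

Here the right-hand side of \eqref{eq:claim} is at most $2\mathfrak C\log n$. No
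choice of prior, temperature or sign convention can close the gap. The
construction is a fixed-design relative of the two-point lower bounds of
\citet{hkl}.

\begin{prop}[$\lambda=n$ cannot be kept]\label{prop:temp}
There is a sequence of models with $p\to\infty$, $n=2p^2$, $\|X\|\le2p$ and
$p_0=1$, satisfying Assumptions~\ref{as:U} and~\ref{as:L} with fixed
$U,L,a,B_1$, such that for $\lambda=n$
\[
\mP\big(\Er\cE(\beta)\ge Lp^{1/3}\big)\longrightarrow1 .
\]
\end{prop}

Now the right-hand side of \eqref{eq:claim} is $O(\log p)$. The cause is the
overfitting of misspecified posteriors described by \citet{gvo}. A ratio of
variances also governs the safe temperature in \citet{dh}.

\section{Proof}\label{sc:proof}

Put $\eta=\lambda/n\le1$ and $\xi=Y-\mE Y$, and define
\[
\Delta(\beta)=n\,[r(\beta)-r(\beta^*)],\qquad
Z(\beta)=\frac1a\langle\xi,X(\beta-\beta^*)\rangle,\qquad
Q(\beta)=\frac{9L}{20a}\|X(\beta-\beta^*)\|^2 .
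\]
Then $\cE=\Delta+Z$, and $\hat\rho_\lambda=N^{-1}e^{-\eta\Delta}\pi$ with
$N=\int e^{-\eta\Delta}\,\ud\pi$.

\subsection{Moving the prior towards a sparse vector}

\begin{lemma}\label{lem:sd}
Let $\tau\in\{1/10,1\}$. There is a symmetric random vector $V$, independent of
$T$, such that $(1-\tau)T+V$ has the law of $T$ and
$\mP(\|V\|\le2\tau p)\ge c_0$, where $c_0>0$ is a numerical constant.
\end{lemma}

\begin{proof}
For $\tau=1$ take a copy of $T$. For $\tau=1/10$, let $k_s$ be the Cauchy
density with scale $s$, whose Fourier transform is $e^{-s|t|}$. Let
$R=\tau+(1-\tau)E$ with $E$ standard exponential, and put
\[
v=\frac{k_\tau-\tau\,\mE k_R}{1-\tau}.
\]
Since $\tau k_s<s\,k_\tau$ for $s>\tau$ and $\mE R=1$, the even function $v$ is
positive. Its Fourier transform is
\[
\frac{e^{-\tau|t|}}{1-\tau}\Big(1-\frac{\tau}{1+(1-\tau)|t|}\Big)
=\frac{\phi(t)}{\phi((1-\tau)t)} .
\]
So $v$ is a density, and we give $V$ independent coordinates with this density.
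In both cases $\mE V_j^2=1-(1-\tau)^2\le1$. The probability
$\mP(\|V\|\le2\tau p)$ is positive for each $p$, and at least $1-25/p$ by
Markov's inequality. Its infimum over $p$ is therefore positive.
\end{proof}

\begin{lemma}\label{lem:move}
Let Assumption~\ref{as:U} hold, and let $\tau\in\{1/10,1\}$ and
$\|\gamma\|\le B_1-2p\zeta$. For every value of $Y$,
\[
\int e^{-\lambda r((1-\tau)\beta+\tau\gamma)}\,\pi(\ud\beta)
\le e^{H(\gamma)}\int e^{-\lambda r}\,\ud\pi,
\]
where $H(\gamma)=4\sum_j\log(1+|\gamma_j|/\zeta)+2U/a+\log(1/c_0)$.
\end{lemma}

\begin{proof}
Write $f=e^{-\lambda r}\mathbf 1_\B$, $\beta_\tau=(1-\tau)\beta+\tau\gamma$ and
$h=4\sum_j\log(1+|\gamma_j|/\zeta)$. The inequality
$1+(x+y)^2\le(1+x^2)(1+|y|)^2$ gives $\pi_0(u+\tau\gamma)\ge e^{-h}\pi_0(u)$. A
translation, followed by Lemma~\ref{lem:sd}, yields
\begin{equation}\label{eq:shift}
e^h\int f\,\ud\pi_0\ge\int f(u+\tau\gamma)\,\pi_0(\ud u)
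=\int\mE_Vf(\beta_\tau+\zeta V)\,\pi_0(\ud\beta).
\end{equation}
Let $\beta\in\B$ and $\|V\|\le2\tau p$. Then both points $\beta_\tau\pm\zeta V$
lie in $\B$, and $\|\zeta XV\|\le2/n$. The linear terms cancel in Taylor's
formula, so
\[
\frac\lambda2\big[r(\beta_\tau+\zeta V)+r(\beta_\tau-\zeta V)\big]
\le\lambda r(\beta_\tau)+\frac{\eta U}{2a}\|\zeta XV\|^2
\le\lambda r(\beta_\tau)+\frac{2U}a .
\]
By the symmetry of $V$ and the convexity of the exponential,
$\mE_Vf(\beta_\tau+\zeta V)\ge c_0e^{-2U/a}e^{-\lambda r(\beta_\tau)}$ for all
$\beta\in\B$. Insert this in \eqref{eq:shift} and divide by $\pi_0(\B)$.
\end{proof}

\subsection{The noise term}

The law of the data enters only through the following bound, valid for
$u\in\R^n$ under Assumption~\ref{as:U}:
\begin{equation}\label{eq:mgf}
\mE e^{\langle\xi,u\rangle/a}
=\exp\Big\{\frac1a\sum_i\big[b(\theta_i^0+u_i)-b(\theta_i^0)-u_ib'(\theta_i^0)\big]\Big\}
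\le e^{U\|u\|^2/(2a)} .
\end{equation}

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:exp}, the variable
$W=\int e^{\eta(2Z-Q)}\,\ud\pi$ satisfies $\mE W^{2/9}\le C_19^{p_0}$, where
$C_1\ge1$ depends only on $U/a$.
\end{lemma}

\begin{proof}
If $\eta\le L/(5U)$, then \eqref{eq:mgf} gives
$\mE e^{2\eta Z(\beta)}\le e^{\eta Q(\beta)}$, so $\mE W\le1$ and we are done.
The rest of the proof serves only to reach $\eta=L/U$. It is a sum over
supports, as in \citet{bm}.

Put $G=\xi/\sqrt{aU}$ and $A=2\eta\sqrt{U/a}\,X$, with columns $A_j$. Since
$\eta\le L/U$,
\begin{equation}\label{eq:quad}
\eta(2Z-Q)(\beta)\le\langle G,u\rangle-\tfrac9{80}\|u\|^2
\le\tfrac{20}9\|PG\|^2+\langle G,(I-P)u\rangle,\qquad u=A(\beta-\beta^*),
\end{equation}
for every orthogonal projection $P$. For deterministic $P$, $0\le t<1/2$ and an
independent standard Gaussian vector $g$, \eqref{eq:mgf} gives, as in
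\citet{hkz},
\begin{equation}\label{eq:chi}
\mE e^{t\|PG\|^2}=\mE e^{\sqrt{2t}\langle G,Pg\rangle}\le\mE e^{t\|Pg\|^2}
=(1-2t)^{-\operatorname{rank}(P)/2}.
\end{equation}
Let $\Omega=\{\|G\|\le25\sqrt n\}$. Taking $P=I$ in \eqref{eq:quad} shows that
$W^{2/9}\le e^{\frac{40}{81}\|G\|^2}$, which outside $\Omega$ is at most
$e^{0.499\|G\|^2-3.2n}$. Hence
$\mE[W^{2/9};\Omega^c]\le(\sqrt{500}\,e^{-3.2})^n\le1$.

Now put $w_j=25\sqrt n\,\zeta\|A_j\|$. As $\sum_j\|A_j\|^2\le n\|A\|^2$,
H\"older's inequality and the value of $\zeta$ give
\[
\Sigma:=\sum_jw_j^{2/3}\le\Big(p^2\sum_jw_j^2\Big)^{1/3}\le(2500\,U/a)^{1/3}.
\]
Since $B_1\ge2p\zeta$, Markov's inequality gives $\pi\le\frac43\pi_0$. Write
$\beta=\zeta T$ and split the integral $W$ according to the set
$J=\{j:w_j|T_j|>1\}$. Let $P_J$ project onto the span of the $A_j$ with $j\in J$
or $\beta_j^*\ne0$. On $\Omega$, the last term in \eqref{eq:quad} with $P=P_J$
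is at most $\sum_{j\notin J}w_j|T_j|$. By \eqref{eq:student} and the inequality
$e^x\le1+2x^{2/3}$ on $[0,1]$,
\[
\mP(w_j|T_j|>1)\le w_j^3,\qquad
\mE\big[e^{w_j|T_j|};\,w_j|T_j|\le1\big]\le1+2w_j^{2/3}.
\]
The $T_j$ are independent, so on $\Omega$
\[
W\le\tfrac43e^{2\Sigma}\sum_{J\subseteq\{1,\dots,p\}}
e^{\frac{20}9\|P_JG\|^2}\prod_{j\in J}w_j^3 .
\]
The map $x\mapsto x^{2/9}$ is subadditive. Applying \eqref{eq:chi} with
$t=40/81$, we get
\[
\mE[W^{2/9};\Omega]\le\tfrac43e^{2\Sigma}\sum_J9^{p_0+|J|}\prod_{j\in J}w_j^{2/3}
\le\tfrac43e^{11\Sigma}\,9^{p_0}.\qedhere
\]
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:exp} and~\ref{thm:prob}]
Let $H=H(\beta^*)$ and
$\tilde\Delta(\beta)=\Delta(\frac9{10}\beta+\frac1{10}\beta^*)$.
Lemma~\ref{lem:move}, with $\tau=1/10$ and with $\tau=1$, says that
\[
\int e^{-\eta\tilde\Delta}\,\ud\pi\le e^HN\qquad\text{and}\qquad1\le e^HN .
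\]
Let $\beta\in\B$. By Assumption~\ref{as:L}, the function
$t\mapsto\Delta(\beta^*+t(\beta-\beta^*))$ has second derivative at least
$(L/a)\|X(\beta-\beta^*)\|^2$ on $[0,1]$, and it vanishes at $0$. Therefore
$10\tilde\Delta\le9\Delta-Q$ on $\B$. Because $\cE=\Delta+Z$, this is the same
as
\[
\tfrac2{11}\cE-\Delta\le-\tfrac{10}{11}\tilde\Delta+\tfrac1{11}(2Z-Q).
\]
Multiply by $\eta$, exponentiate and integrate against $\pi$. H\"older's
inequality gives
\[
\Er e^{2\eta\cE(\beta)/11}\le N^{-1}(e^HN)^{10/11}W^{1/11}\le e^HW^{1/11}.
\]
By Lemma~\ref{lem:noise}, $\mE W^{1/11}\le(C_19^{p_0})^{9/22}\le C_1e^{\Psi}$.
By concavity of the logarithm, $\sum_j\log(1+|\beta^*_j|/\zeta)\le\Psi$. Hence,
with $C=2U/a+\log(C_1/c_0)$,
\[
\mE\,\Er e^{2\eta\cE(\beta)/11}\le e^{5\Psi+C}.
\]
Jensen's inequality for both expectations gives Theorem~\ref{thm:exp}. Jensen's
inequality for the inner one, followed by Markov's inequality, gives
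Theorem~\ref{thm:prob}. Finally, let $M=np\|X\|/p_0$. Under \eqref{eq:norm} we
have $M\ge2$ and $\|\beta^*\|_1\le\sqrt{p_0}\,B_1\le MB_1$. Thus
$1\le\Psi\le p_0\log(e+B_1M^2)$, which is at most $p_0\log M$ times a constant
depending on $B_1$.
\end{proof}

\begin{proof}[Proof of Remarks~\ref{rm:theta} and~\ref{rm:alone}]
Lemma~\ref{lem:move} uses $b''\le U$ only at the points $x_i^\top\beta$ with
$\beta\in\B$. In Remark~\ref{rm:theta} only the first sentence of the proof of
Lemma~\ref{lem:noise} is needed, and it applies \eqref{eq:mgf} with
$|u_i|\le2\eta|\Theta|\le\delta$. For Remark~\ref{rm:alone}, take $\eta=1$. Then
$\Er e^{\cE(\beta)}=N^{-1}\int e^Z\ud\pi\le e^H\int e^Z\ud\pi$. By
\eqref{eq:mgf} the last integral has expectation at most
$\exp(2UB_1^2\|X\|^2/a)$, and we conclude as above.
\end{proof}

\subsection{Proof of the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
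Let $m=n-1$ and $X=(m/2,1,\dots,1)^\top$. Define $\theta^\pm$ by
$\mE_\pm Y_1=\pm1/2$ and $\mE_\pm Y_i=1/2$ for $i\ge2$. Then
\[
F_\pm(\beta):=\cK(\theta^\pm\|\theta_\beta)-\cK(\theta^\pm\|0)
=b(m\beta/2)\mp m\beta/4+m\,b(\beta)-m\beta/2 .
\]
We use $\max(0,|t|-\log2)\le b(t)\le\min(|t|,t^2/2)$. For $|\beta|\ge3$ we have
$F_\pm(\beta)\ge m(|\beta|/4-\log2)>0=F_\pm(0)$. So both oracles satisfy
$|\beta^*|\le3\le B_1-2\zeta$. Moreover
\[
F_+(\beta)+F_-(\beta)\ge-2\log2\ \text{ for all }\beta,\qquad
F_+(1/4)\le-m/32,\qquad F_-(0)=0 .
\]
The excess risks $\cE_\pm=F_\pm-\min F_\pm$ therefore satisfy
$\cE_++\cE_-\ge m/32-2\log2\ge n/32-2$ everywhere. It follows that the two
events $\Omega_\pm=\{\mE_{\beta\sim\hat\rho}\,\cE_\pm(\beta)\ge n/64-1\}$ cover
the sample space. The two laws differ only through $Y_1$, and $\mP_+\le3\mP_-$.
Thus $1\le\mP_+(\Omega_+)+3\mP_-(\Omega_-)$, and one of these two probabilities
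is at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temp}]
Take $Y_i\in\{0,1\}$, $a=B_1=1$ and $b(t)=\log(1-q+qe^t)$ with $q=10^{-3}$. This
is logistic regression with a fixed offset. We have $b''\le U=1/4$ on $\R$, and
$L\le b''\le3q$ on $[-1,1]$ for some $L>0$. Let the columns of $X$ have disjoint
supports, each with $p$ entries $1$ and $p$ entries $-1$. Then
Assumption~\ref{as:L} holds and $p^3\le1/\zeta\le4p^4$. Choose $\theta^0$ so
that $\mE Y_i=1/2$ for all $i$. Then $\beta^*=0$ and
$\cE(\beta)=p\sum_j[b(\beta_j)+b(-\beta_j)]\ge0$. With $D=X^\top Y$ we have, on
$\B$,
\[
Lp\|\beta\|^2\le\cE(\beta)\le3qp\|\beta\|^2,\qquad
\Delta(\beta)=\cE(\beta)-\langle D,\beta\rangle .
\]

The variables $D_j+p$ are independent and binomial with parameters $(2p,1/2)$.
If $x\to\infty$ and $x=o(p^{1/6})$, then $\mP(D_j\ge x\sqrt{p/2})$ is
asymptotic to the standard normal tail at $x$ \citep[Section VII.6]{fel}. For
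$s=\frac12\sqrt{p\log p}$ this gives $\mP(D_j\ge s)=p^{-1/4+o(1)}$. Also,
$\|D\|^2$ has mean $p^2/2$ and variance $O(p^3)$. By Chebyshev's inequality,
with probability tending to one, $\|D\|\le p$ and at least
$k=\lceil p^{2/3}\rceil$ indices satisfy $D_j\ge s$.

On this event, let $\gamma_j=s/(6qp)$ at $k$ such indices and $\gamma_j=0$
elsewhere. For large $p$,
\[
\|\gamma\|\le1-2p\zeta,\qquad H(\gamma)\le17k\log p,\qquad
\Delta(\gamma)\le-\frac{ks^2}{12qp}\le-20k\log p .
\]
Lemma~\ref{lem:move} with $\tau=1$ gives
$N\ge e^{-\Delta(\gamma)-H(\gamma)}\ge e^k$. Since $\Er e^{\Delta(\beta)}=1/N$,
Jensen's inequality yields $k\le-\Er\Delta(\beta)\le p\,\Er\|\beta\|$. Hence
$\Er\cE(\beta)\ge Lp\,(k/p)^2\ge Lp^{1/3}$.
\end{proof}

\end{document}
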